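# Learning Ideals and Circuits using Symmetric Teaching Assistants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinodchandran showed that learning Boolean circuits with an NP teaching assistant would improve the Karp-Lipton collapse from $\mathrm{S}_2^p$ to $\mathrm{P^{NP}}$. The collapse has since been pushed down to the class $\mathrm{L}_2^p\subseteq \mathrm{S}_2^p$, defined by the linear ordering principle. We ask whether these two classes are equally good as teaching assistants, and show that relative to an oracle they are not. The principal ideals of any partial order are learnable with an $\mathrm{S}_2^p$-assistant. For suitable series-parallel orders they are not learnable with an $\mathrm{L}_2^p$-assistant, even if the learner may output an arbitrary circuit. The same oracle separates the complexity classes $\mathrm{L}_2^p$ and $\mathrm{S}_2^p$. It follows that no relativizing argument derives the learnability of circuits with an NP-assistant from exponential lower bounds for deterministic circuits.

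## 1 Introduction

This paper compares two classes of assistants in the *teaching assistant model* of Arvind and Vinodchandran [2]. A deterministic polynomial-time learner has to identify a concept exactly. It does so by questioning an assistant, which has oracle access to the concept and the computational power of some complexity class.

**Assistants and Karp-Lipton collapses.** Vinodchandran [15] proved that if circuits are learnable with an NP-assistant, then $\mathrm{SAT}\in\mathrm{P/poly}$ implies $\mathrm{PH}=\mathrm{P^{NP}}$, and $\mathrm{P^{NP}}$ does not have circuits of any fixed polynomial size. The best unconditional collapse at that time was to the symmetric alternation class $\mathrm{S}_2^p$ (due to Sengupta, see [5]). So good assistants give collapses and lower bounds. Is that all there is to being a good assistant? If two classes support the same collapse and the same lower bounds, do they teach the same concepts?

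**The class $\mathrm{L}_2^p$ and its significance.** There is now a natural pair on which to test this question. Korten and Pitassi [13] defined $\mathrm{L}_2^p$ as the class of problems that reduce to finding the minimum of a succinctly given linear order. It lies between $\mathrm{P^{NP}}$ and $\mathrm{S}_2^p$, and it has inherited the best-known properties of the latter. The exponential circuit lower bounds of Chen, Hirahara and Ren [6] and Li [14] hold for its exponential-time version [13]. Hirsch and Volkovich [10] showed that it supports the Karp-Lipton collapse. Classes between $\mathrm{L}_2^p$ and $\mathrm{S}_2^p$ are studied in [9]; see also [11]. We know of no earlier oracle that separates the two.

**Prior results.** Bshouty et al. [4] learn circuits from equivalence queries using randomness and an NP oracle, or deterministically using an oracle in PH. Hence, if $\mathrm{P}=\mathrm{NP}$, an NP-assistant suffices for circuits. A negative result must therefore be conditional or relativized, unless it proves $\mathrm{P}\neq\mathrm{NP}$.

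The oracles of Wilson [16] and Aaronson [1] rule out relativizing circuit learners in $\mathrm{P^{NP}}$ and $\mathrm{BPP}^{\mathrm{NP}}_{\parallel}$, by giving these classes linear-size circuits. That route is closed for $\mathrm{L}_2^p$, whose circuit lower bounds hold relative to every oracle. The linear ordering principle is known to be incomparable with strong range avoidance in the black-box setting [13, 7]. Those separations concern a search problem with many solutions, and do not exhibit a language in $\mathrm{S}_2^p$ outside $\mathrm{L}_2^p$.

**New results in this paper.** We consider concepts that are principal ideals of a partial order. An $\mathrm{S}_2^p$-assistant learns them for every order, and an $\mathrm{L}_2^p$-assistant learns them for linear orders (Theorem 1). Our main result, Theorem 2, gives an oracle relative to which $\mathrm{L}_2^p$-assistants fail already for intersections of two linear orders, even with arbitrary circuits as hypotheses. Relative to the same oracle, $\mathrm{L}_2^p\neq\mathrm{S}_2^p$. Behind both statements is an exponential black-box lower bound (Lemma 1): a solver for linear orders cannot find the greatest element of a series-parallel order. In Section 4 we deduce that the implication from learning to lower bounds in [15] has no relativizing converse.

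The proof uses transitivity as in Arrow's impossibility theorem: a third, hypothetical alternative transfers a comparison from one situation to another. It also borrows the halving argument for dominating sets in tournaments, and the repeated-intersection argument of Blum and Impagliazzo [3].

## 2 Notation, definitions, and preliminaries

**Complexity theory.** A language $L$ is in $\mathrm{S}_2^p$ if there is a polynomial-time predicate $R$ such that $x\in L$ implies $\exists a\forall b\,R(x,a,b)=1$, and $x\notin L$ implies $\exists b\forall a\,R(x,a,b)=0$. Here $a$ and $b$ have polynomial length.

An instance of the *linear ordering principle* LOP is a circuit computing a relation $\prec$ on $\{0,1\}^m$. If $\prec$ is a strict linear order, the answer is its minimum. Otherwise an answer is any *violation*, that is, a failure of irreflexivity, totality or transitivity. A violation is witnessed by at most three comparisons.

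An *LOP machine* is a clocked polynomial-time machine that may ask LOP queries. It must succeed whichever correct answers it receives. $\mathrm{L}_2^p$ is the class of languages decided by LOP machines. We use two results of [13], whose proofs relativize.

- $\mathrm{P^{NP}}\subseteq\mathrm{L}_2^p\subseteq\mathrm{S}_2^p$.
- An LOP machine solves *range avoidance*: given a circuit with more outputs than inputs, it finds a string outside the range.

Relative to an oracle $A$, all machines may query $A$ and all circuits may contain $A$-gates.

**Learning theory.** We follow [15]. A representation class $\mathcal P$ assigns, for each $n$, a concept $\mu_n(r)\subseteq\{0,1\}^{p(n)}$ to each representation $r$. The size of a concept is the length of its shortest representation. A tuple $\langle n,l,y,c\rangle$ is *valid* if $c$ is a concept for $n$ of size at most $l$. A *teaching assistant* is a set of valid tuples.

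The learner receives $\langle0^n,0^l\rangle$. It may ask, for strings $y$ of its choice, whether $\langle n,l,y,c\rangle$ belongs to the assistant, where $c$ is the target. The class is FP-*learnable* with the assistant if a deterministic polynomial-time learner outputs a representation of every target of size at most $l$. If the output may be any circuit for $c$, we say that the class is learnable *by circuits*. CIRCUITS denotes the representation class of Boolean circuits.

**Definition 1.** *An* NP*-,* $\mathrm{S}_2^p$*- or* $\mathrm{L}_2^p$*-assistant is an assistant decided on all valid tuples by a machine of the corresponding kind, with input $\langle0^n,0^l,y\rangle$ and oracle $c$. The* LOP *queries of an* $\mathrm{L}_2^p$*-assistant may contain $c$-gates.*

A learner and its $\mathrm{L}_2^p$-assistant together form a single LOP machine with oracle $c$.

**Partial orders.** Strings in $\{0,1\}^n$ are called *positions*. A *marked order* is a partial order on some set of positions, its *points*, each of which is either marked or unmarked. We use the same letter for a marked order and for its set of points. The marked order induced by $I$ on $I\cap Q$ is written $I|Q$.

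For disjoint $U$ and $V$, the series composition $U\cdot V$ puts all of $V$ above all of $U$. The parallel composition $U\parallel V$ leaves points of $U$ incomparable to points of $V$. A *structure* is a marked order that is empty or is built from single points by these two operations.

By induction on this definition, restrictions of structures are structures, and the order of a structure is the intersection of two linear orders. So there are at most $2^k(k!)^2\le(2k^2)^k$ structures with $k$ given points. A structure *on* a set $P$ is one whose points all lie in $P$.

**Definition 2.** *An oracle $A$* encodes *a sequence of marked orders $I_n$ on $\{0,1\}^n$ if it consists of the strings $\langle a,x0\rangle$ with $x\le a$ in some $I_n$, and the strings $\langle a,x1\rangle$ with $x<a$ and $x$ marked. In the class* $\mathrm{IDEALS}^A$*, a point $a$ of $I_n$ represents*
$$c_a=\{z\in\{0,1\}^{n+1}\mid\langle a,z\rangle\in A\}.$$
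*All other strings represent the empty concept.*

Thus $c_a$ lists the points at or below $a$, and tells which of those strictly below $a$ are marked. It is computed by a circuit with one $A$-gate.

## 3 Learning using $\mathrm{S}_2^p$ and $\mathrm{L}_2^p$ assistants

We begin with the learning algorithms.

**Theorem 1.** *Let $A$ encode any sequence of marked orders. Relative to $A$, the class* $\mathrm{IDEALS}^A$ *is* FP*-learnable with an* $\mathrm{S}_2^p$*-assistant. If the orders are linear, an* $\mathrm{L}_2^p$*-assistant suffices.*

*Proof.* The learner does a prefix search using the assistant
$$\{\langle n,l,y,c\rangle \text{ valid}\mid c=c_a\text{ for a point $a$ with prefix }y\}.$$
If the empty prefix is rejected, the target is empty.

Let the two provers send positions $a$ and $b$. The verifier accepts if $y$ is a prefix of $a$, $a0\in c$, and either $b0\notin c$ or $b\le a$. If $c$ is empty, it always rejects. Suppose $c=c_{a^*}$. If $y$ is a prefix of $a^*$, then $a=a^*$ is accepted against every $b$. Otherwise $b=a^*$ defeats every $a$, since acceptance would require $a\le a^*\le a$.

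Now suppose the order is linear. List the points $x$ with $x0\in c$ in decreasing order, followed by all other positions in lexicographic order. This is an LOP instance, and when $c=c_{a^*}$ its minimum is $a^*$. □

**Theorem 2.** *There is an oracle $A$, encoding a sequence of series-parallel orders, relative to which the following hold.*

1. $\mathrm{IDEALS}^A$ *is* FP*-learnable with an* $\mathrm{S}_2^p$*-assistant, but not with an* $\mathrm{L}_2^p$*-assistant, even by circuits.*
2. CIRCUITS *is not* FP*-learnable with an* $\mathrm{L}_2^p$*-assistant.*
3. $\mathrm{L}_2^p\neq\mathrm{S}_2^p$.

We first state a lower bound in a query model and derive the theorem from it. We then prove the lower bound.

A *test of cost $w$* is a deterministic procedure that adaptively inspects at most $w$ positions of a structure $I$, and outputs a bit. After inspecting the set $Q$, it knows $I|Q$. We will often use *locality*: if a test inspects $Q$ on $I$, and $I'|Q=I|Q$, then it runs identically on $I'$.

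An *order query* of cost $w$ consists of a set $E=\{0,1\}^m$ with $m\le w$, and tests $t_{d,e}$ of cost $w$ for all $d,e\in E$. We write $d\prec_I e$ if $t_{d,e}$ accepts $I$, and $d\preceq_I e$ if $d\prec_I e$ or $d=e$. The correct answers for $I$ are the LOP answers for $\prec_I$. An *order algorithm of cost $w$* deterministically and adaptively makes at most $w$ such queries, and then produces an output.

**Lemma 1.** *Let $n$ be sufficiently large and $n\le w\le2^{n/25}$. For every order algorithm of cost $w$ there are a structure $B$, a set $P$ of positions disjoint from $B$, and a sequence of answers to the algorithm's queries, such that:*

1. *the answers are correct for $B\cdot J$, for every structure $J$ on $P$;*
2. *$P$ contains at least $w+2$ positions that begin with $0$, and at least $w+2$ that begin with $1$.*

*Proof (of Theorem 2).* We construct $A$ in stages, so that each $I_n$ is empty or has a greatest element. Let
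$$K=\{0^n\mid I_n\text{ has a greatest element, and it begins with }1\}.$$
Then $K\in\mathrm{S}_2^p$ relative to $A$. The verifier accepts $(a,b)$ if $a$ is a point beginning with $1$, and either $b$ is not a point or $b\le a$. Correctness follows as in Theorem 1.

Each stage treats one LOP machine $M$ on input $0^n$, either as a decider for $K$ or as a learner. For a learner, the size parameter $l$ is a polynomial in $n$ built into $M$. Choose a large $n$ for which $I_n$ is not yet fixed, and regard all other unfixed orders as empty.

For a structure $I$, let $A(I)$ be the oracle obtained by setting $I_n=I$, and put
$$c(I)=\{x0\mid x\in I\}\cup\{x1\mid x\text{ is a marked point of }I\}.$$
If $I$ has an unmarked greatest element $a$, then $c(I)=c_a$.

Each bit of $A(I)$ or $c(I)$ is determined by inspecting at most two positions. A direct query for such a bit can be written as an order query on $\{0,1\}$ whose minimum is that bit. Hence $M$, with oracles $A(I)$ and $c(I)$, is an order algorithm of cost $w$. Here $w\ge n$ is a polynomial that is at least twice the running time of $M$. Apply Lemma 1. With the answers it supplies, $M$ gives the same output on every $B\cdot J$ with $J$ on $P$.

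*Case 1: $M$ is a decider.* Set $I_n=B\cdot a$, choosing the first bit of $a\in P$ so that the output is wrong.

*Case 2: $M$ is a learner.* We may assume that its output is a circuit $h$ with $n+1$ inputs. Pick $x\in P$. The oracle $A(B\cdot x)$ does not depend on the mark of $x$, because no point is above $x$. Let $\beta$ be the value of $h$ on input $x1$ with this oracle. The oracle queries made in this evaluation mention at most $w$ positions. Pick $a\in P$ different from all of them and from $x$.

Set $I_n=B\cdot x\cdot a$, where $a$ is unmarked and $x$ is marked if and only if $\beta=0$. The oracles $A(I_n)$ and $A(B\cdot x)$ agree on all strings that do not mention $a$. So $h$ still outputs $\beta$ on $x1$, whereas the target $c(I_n)=c_a$ has value $1-\beta$ there.

In both cases we end the stage by fixing as empty all unfixed $I_m$ with $m\le w$. Later stages then do not affect the computations above.

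Case 1 gives part 3. Case 2 and Theorem 1 give part 1. Part 2 follows because every $c_a$ has a polynomial-size circuit. □

*Proof (of Lemma 1).* We describe a randomized adversary and show that it succeeds with probability $1-o(1)$.

The adversary first draws a *pool* $\Pi$, which contains each position independently with probability $q=w^{-10}$. It maintains a structure $B$, the *base*, and a set $Z\supseteq B$ of *blocked* positions. Both are initially empty. A position is *free* if it lies in $\Pi\setminus Z$. The set $Z$ only grows, and the base grows only by placing free positions on top of it.

Given a query, a *candidate* is a pair $(e,V)$, where $e\in E$ and $V$ is a structure with at most $w$ points, all of them free. It stands for the possibility that $e$ will later become the minimum because of $V$. A candidate $(d,U)$ *kills* $(e,V)$ over $B$ if $U$ and $V$ share a point, or if they are disjoint and $d\preceq_{B\cdot U\cdot V}e$.

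Each query is answered as follows.

ADVERSARY$(E,(t_{d,e}))$

1. **If** $\prec_{B\cdot W}$ is not a linear order for some structure $W$ with at most $3w$ points, all free, **then**
2. $\quad$ take the first such $W$, set $B\leftarrow B\cdot W$, and choose a violation of $\prec_B$
3. $\quad$ block $W$ and all positions inspected on $B$ by the tests witnessing the violation
4. $\quad$ **return** the violation
5. $\Lambda\leftarrow\emptyset$
6. **For** each of $w+1$ *phases* **do**
7. $\quad$ $\mathcal C\leftarrow$ the set of all candidates
8. $\quad$ **repeat** the following *step* $w^5$ times, or until $\mathcal C=\emptyset$
9. $\qquad$ draw $(d,U)$ uniformly from $\mathcal C$
10. $\qquad$ delete from $\mathcal C$ every candidate that $(d,U)$ kills over $B$
11. $\qquad$ $B\leftarrow B\cdot U$; $\ Z\leftarrow Z\cup U$; $\ \Lambda\leftarrow\Lambda\cup\{d\}$
12. Run $t_{d,d'}$ on $B$ for all $d,d'\in\Lambda$, and block all inspected positions
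13. **Return** the $\prec_B$-least element of $\Lambda$

By locality, an answer given in line 4 stays correct when any structure on free positions is placed above the base. From line 5 onward we have the following property.

$(*)$ *For every structure $J$ on free positions, $\prec_{B\cdot J}$ is a linear order.*

Indeed, suppose this failed at line 5. The violation would be witnessed by inspecting a set $Q$ of at most $3w$ positions, and $W=J|Q$ would satisfy line 1. Placing free positions on the base preserves $(*)$.

It remains to show that the answer in line 13 also stays correct. This takes three claims. The first is where parallel composition is used.

**Claim 1.** *At any step, let $X$ and $X'$ be drawn independently and uniformly from $\mathcal C$. Then $X$ kills $X'$ with probability at least $1/(900w^2)$.*

*Proof (of claim).* Put $\gamma=1/(30w)$. If some position occurs in more than a $\gamma$ fraction of the candidates, then $X$ and $X'$ share it with probability at least $\gamma^2$, and we are done. Assume there is no such position.

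Draw three independent candidates $X_i=(e_i,V_i)$. For each ordered pair $i\ne j$ with $V_i\cap V_j=\emptyset$, run $t_{e_i,e_j}$ on both $B\cdot(V_i\parallel V_j)$ and $B\cdot V_i\cdot V_j$. Let $Q_{ij}$ be the set of at most $2w$ positions inspected in these two runs.

Call the triple *clean* if the $V_i$ are pairwise disjoint and $V_k\cap Q_{ij}=\emptyset$ whenever $\{i,j,k\}=\{1,2,3\}$. Since $Q_{ij}$ does not depend on $X_k$, the triple fails to be clean with probability at most
$$3w\gamma+6\cdot2w\gamma=1/2.$$

Consider a clean triple. By $(*)$, the query defines a linear order for
$$G=B\cdot(V_1\parallel V_2\parallel V_3).$$
Name the indices $i,j,k$ so that $e_i\preceq_Ge_j\preceq_Ge_k$. Now consider
$$H=B\cdot\big((V_i\cdot V_k)\parallel V_j\big).$$
Removing $V_k$ from either $G$ or $H$ leaves $B\cdot(V_i\parallel V_j)$. Since $Q_{ij}$ avoids $V_k$, locality gives $e_i\preceq_He_j$. In the same way, $e_j\preceq_He_k$. By $(*)$ the order for $H$ is transitive, so $e_i\preceq_He_k$.

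Removing $V_j$ from $H$ leaves $B\cdot V_i\cdot V_k$, and $Q_{ik}$ avoids $V_j$. Hence $e_i\preceq_{B\cdot V_i\cdot V_k}e_k$, that is, $X_i$ kills $X_k$.

So in every clean triple one of the six ordered pairs is a kill. The probability in the claim is therefore at least $1/12$. □

A phase starts with at most $2^w(w+1)(2^n\cdot2w^2)^w\le2^{2w^2}$ candidates. By Claim 1, the expected number left at its end is at most $2^{2w^2}\exp(-w^3/900)$. There are at most $w(w+1)$ phases in all. So with probability $1-o(1)$, every phase ends with $\mathcal C=\emptyset$.

Next we show that a single element of $E$ sees few of the points that are added later. Consider a query answered in line 13. Number its steps $1,\dots,T$ across all phases, so that $T\le2w^6$. Let $(d_i,U_i)$ be the candidate drawn in step $i$, and let $B_i$ be the base after that step.

Let $e\in E$, let $J$ be a structure on $\Pi\setminus B_T$, and put $I=B_T\cdot J$. Call the run of $t_{d_i,e}$ on $I$ *run $i$*. It *discovers* a position $x$ if it inspects $x$ and $x\in I\setminus B_i$. Let $F(e,J)$ be the set of positions discovered in runs $1,\dots,T$.

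**Claim 2.** *With probability $1-o(1)$, we have $|F(e,J)|\le w$ for all such queries, all $e$ and all $J$.*

*Proof (of claim).* We first specify how the adversary consults the pool. It only asks questions of the form "is $Y\subseteq\Pi$?".

- In line 1, it scans in a fixed order the structures $W$ on unblocked positions that meet the other conditions. It stops at the first one that lies in $\Pi$.
- In a step, it considers all pairs $(e,V)$, with $V$ having at most $w$ points, all unblocked, that have not been killed in this phase. The definition of killing applies whether or not $V\subseteq\Pi$. It scans these pairs in a fresh random order and stops at the first with $V\subseteq\Pi$. This produces a uniform member of $\mathcal C$, or shows that $\mathcal C$ is empty.

In this implementation, every set that receives the answer "yes" is placed in the base before the next question is asked.

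A *script* consists of the number of a query, an element $e$, a set of $w+1$ *times* $(i,j)$, and a structure with points $1,\dots,w+1$. The time $(i,j)$ refers to the $j$-th inspection of run $i$. The number of scripts is at most
$$w\,2^w\,(2w^7)^{w+1}\big(2(w+1)^2\big)^{w+1}\le w\,2^w(16w^9)^{w+1}.$$

An observer holding a script watches the adversary and builds a list $x_1,x_2,\dots$ of *named* positions. Immediately after step $i$ of the specified query, the observer simulates $t_{d_i,e}$ as follows.

- At a scripted time, it names the position being inspected. The script fails if this position lies in $B_i$ or was named before. Otherwise the observer checks whether it lies in $\Pi$, and the script fails if it does not.
- It answers each inspection according to $B_i\cdot S$. Here $S$ is the structure that the script induces on the named positions outside $B_i$, with $x_m$ playing the role of the point $m$.

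The script *succeeds* if $w+1$ positions are named and pass their checks.

Suppose $|F(e,J)|>w$. Take the script that records the times at which the first $w+1$ positions of $F(e,J)$ are first discovered, and the structure that $I$ induces on them. Up to the last of these times, every point of $I\setminus B_i$ inspected in run $i$ has been named. All such points lie above $B_i$ in $I$. By induction on time, the simulation therefore agrees with the true runs. Discovered positions lie in $\Pi$, so this script succeeds.

Now fix any script, and fix the adversary's random scanning orders. Condition on the answers to all pool questions, the adversary's and the observer's, that precede the check of a position $x$. No set that received "yes" contains $x$, because $x$ is neither in the base nor previously named. Every "no" remains true if $x$ is removed from the pool. So the conditioning event $\mathcal E$ is preserved by removing $x$ from $\Pi$. Therefore
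$$\frac{\Pr[\mathcal E,\ x\in\Pi]}{q}\le\frac{\Pr[\mathcal E,\ x\notin\Pi]}{1-q},$$
which gives $\Pr[x\in\Pi\mid\mathcal E]\le q$. (This is a simple case of Harris's inequality.)

Each script thus succeeds with probability at most $q^{w+1}$. The probability that some script succeeds is at most $w\,2^w(16/w)^{w+1}=o(1)$. □

**Claim 3.** *Suppose that every phase ends with $\mathcal C=\emptyset$ and that the conclusion of Claim 2 holds. Then an answer given in line 13 is the minimum of $\prec_{B_T\cdot J}$, for every structure $J$ on the positions that are free at that moment.*

*Proof (of claim).* Put $I=B_T\cdot J$. By $(*)$, $\prec_I$ is a linear order; let $e$ be its minimum. By line 12 and locality, $\prec_I$ and $\prec_{B_T}$ agree on $\Lambda$. So it suffices to show that $e\in\Lambda$. Suppose not.

The set $F=F(e,J)$ has at most $w$ points, and there are $w+1$ phases. Choose a phase in which no point of $F$ was added to the base. Let $V$ be the restriction of $I$ to those points of $F$ that were not in the base at the end of this phase. These points were all free when the phase began, so $(e,V)$ was a candidate. It was killed in some step $i$ of the phase.

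The structures $V$ and $U_i$ are disjoint, and $e\ne d_i$. Hence $d_i\prec_{B_i\cdot V}e$.

Every point of $I$ inspected in run $i$ lies in $B_i\cup F$. By the choice of the phase, this set equals $B_i\cup V$, and $I$ restricted to it is $B_i\cdot V$. Locality now gives $d_i\prec_Ie$, which contradicts the minimality of $e$. □

To finish the proof, we count the free positions. One query blocks at most $2w^7+4w^{13}$ positions, so in the end $|Z|\le6w^{14}$. At least $w^{25}/2$ positions begin with each bit. By Chebyshev's inequality, with probability $1-o(1)$ the pool contains at least $w^{15}/4$ positions of each kind.

Fix an outcome in which this event and the hypotheses of Claim 3 all hold. Let $B$ be the final base and let $P=\Pi\setminus Z$. The second assertion of the lemma follows from the count.

For the first assertion, let $J$ be a structure on $P$, and let $B'$ be the base just after some query was answered. Then $B\cdot J=B'\cdot J'$, where $J'$ is a structure on positions that were free at that moment. So the answer is correct for $B\cdot J$. This follows from locality if it was given in line 4, and from Claim 3 if it was given in line 13. □

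## 4 Learning with NP assistants

We return to the hypothesis studied in [15]. The fixed-polynomial lower bound derived there can be strengthened to an exponential one. This is an adaptation of the argument of Klivans, Kothari and Oliveira [12], which follows work of Fortnow and Klivans [8]. We include it in order to state the converse that fails.

**Theorem 3.** *If* CIRCUITS *is* FP*-learnable with an* NP*-assistant, then some language in* $\mathrm{E^{NP}}$ *requires circuits of size $2^{\Omega(n)}$ at all large lengths. This holds relative to every oracle.*

*Proof.* Let $t=(n+l)^k$ bound the running time of the learner, and that of the assistant's machine on each of the learner's queries. Take $l=\lfloor2^{n/(3k)}\rfloor$, so that $t^2<2^n$ for large $n$.

Simulate the learner while maintaining a partial Boolean function $\rho$, initially empty. For each query, ask an NP oracle whether the assistant's machine has an accepting path whose membership answers are consistent with each other and with $\rho$. If so, find the first such path, add its answers to $\rho$, and reply "yes". Otherwise reply "no". These replies agree with the assistant's machine on every total extension of the final $\rho$.

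The domain of $\rho$ has at most $t^2$ strings. Let $x$ be the first string outside it. Extend $\rho$ to a function $f_n$ that differs from the learner's output at $x$ and is zero on the remaining strings. If the output is not a circuit, put $f_n(x)=0$.

If $f_n$ had size at most $l$, the learner would have failed on a valid target. The table of $f_n$ is computed in time $2^{O(n)}$ with an NP oracle. □

**Theorem 4.** *There is an oracle relative to which some language in* E *requires circuits of size $2^{\Omega(n)}$ at all large lengths, and yet* CIRCUITS *is not* FP*-learnable with an* NP*-assistant, or even with an* $\mathrm{L}_2^p$*-assistant.*

*Proof.* The oracle is $A\oplus D$, where $A$ comes from Theorem 2 and
$$D=\{1^{2^m}0z\mid m\ge4,\ z\in\{0,1\}^m,\ f_m(z)=1\}.$$
We define the functions $f_m$ inductively.

An $m$-input circuit whose description has length at most $2^{m/2}$ can query $D$ only about functions $f_{m'}$ with $m'<m$. Given their tables, we can construct an $A$-oracle circuit of size $2^{O(m)}$ that maps each such description to the truth table it computes. This circuit has at most $2^{m/2}+1$ inputs and $2^m$ outputs.

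Let $f_m$ be the table outside its range that is found by the range avoidance algorithm of [13], when each LOP query is answered by the first violation if one exists, and by the minimum otherwise. An LOP machine can obtain these particular answers, since it can simulate NP queries. So an LOP machine with oracle $A$ computes all the tables up to $f_m$ in time $2^{O(m)}$.

Relative to $A\oplus D$, the language $\{z\mid |z|\ge 4,\ f_{|z|}(z)=1\}$ is in E and has the required hardness.

Suppose CIRCUITS were learnable with an $\mathrm{L}_2^p$-assistant relative to $A\oplus D$, and run the learner on a target from $\mathrm{IDEALS}^A$. The learner, the assistant, the LOP queries and the output circuit consult $D$ only on strings of length polynomial in $n$. They therefore depend only on tables $f_m$ with $m=O(\log n)$. An LOP machine with oracle $A$ can compute these tables in polynomial time and wire them in place of $D$. It then learns $\mathrm{IDEALS}^A$ by circuits relative to $A$, which was ruled out in the proof of Theorem 2. □

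The orders built in Lemma 1 have dimension at most two, but the adversary needs unbounded width in order to place arbitrary candidates side by side. Width one is covered by Theorem 1. Are the ideals of orders of width two always learnable with an $\mathrm{L}_2^p$-assistant?
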